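\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ee}{\mathbf e}
\newcommand{\D}{\mathcal D}

\begin{document}
\title{Sharp Limits on Improving the Low-Priority Tail in a Discrete-Time Preemptive Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a stable discrete-time single-server queue with independent Bernoulli arrivals and geometric service times. For two classes, Song, Liu and Dai found the queue-length tails under preemptive priority. We ask how light the low-priority tail can be made by any non-anticipating policy that keeps the high-priority tail within a constant factor of its value under priority. We determine the best decay rate and all regularly varying prefactors that can be achieved, as upper bounds, at that rate. There are three parameter regions. In the first, both classes can have tails of the same order as if each had the server to itself. In the other two, a growing prefactor is unavoidable and is characterized by a series test. The critical powers are $j^{1+\kappa}$ and $j^{\kappa}$ for an explicit $\kappa>0$, and neither is attained. For any number of classes, we determine the achievable power-law prefactors, apart from boundary cases, by a recursion of linear programs.
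\end{abstract}

{\small {\bf MSC:} 60K25, 60J10, 90B36.

{\bf Keywords:} Discrete-time queue $\cdot$ Preemptive scheduling $\cdot$ Tail asymptotics $\cdot$ Lower bounds}

\section{Introduction}

Preemptive priority gives one class of customers the best possible service, and the cost appears in the tail of the other class. This tail has been studied by Abate and Whitt \cite{AW} and Li and Zhao \cite{LZ} in continuous time, and by Xue and Alfa \cite{XA} in discrete time. Song, Liu and Dai \cite{SLD} treated two classes with Bernoulli arrivals and geometric service times. In their model the high-priority queue has a geometric tail $w^i$. The low-priority tail is geometric with a prefactor $1$, $j^{-1/2}$ or $j^{-3/2}$, depending on the parameters. We ask how far their low-priority tail can be improved by changing the service rule, if the high-priority tail must remain $O(w^i)$.

Trade-offs between classes are well understood on the logarithmic scale. Bertsimas, Paschalidis and Tsitsiklis \cite{BPT} computed overflow exponents for generalized processor sharing and generalized longest queue first. Stolyar and Ramanan \cite{SR} proved that largest weighted delay first optimizes weighted delay exponents, and Venkataramanan and Lin \cite{VL} studied optimal overflow exponents in wireless scheduling. Closest to our setting, Dupuis, Leder and Wang \cite{DLW} found the overflow exponent of weighted serve-the-longest-queue explicitly. Such results do not see prefactors, and so cannot distinguish $O(w^i)$ from $w^{i+o(i)}$. Beyond the logarithmic scale, Yu and Scully \cite{YS} found the optimal tail constant in the light-tailed $M/G/1$ queue. Their objective is the single response-time distribution of all customers, whose optimal tail is purely exponential.

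In this paper we find the optimal trade-off on the scale of prefactors, for Bernoulli arrivals, geometric service times and total load below one. The lower bounds hold for all non-anticipating policies in steady state, including randomized, history-dependent and idling ones. For two classes, let $v$ be the decay rate that the low class would have alone, and let $r$ and $\kappa$ be the constants in \eqref{kappa}. For regularly varying $g$, Theorem \ref{two} shows that the tails $O(w^i)$ and $O(g(j)\max(r,v)^j)$ can be achieved together if and only if
\[
\liminf_j g(j)>0\ \ (r<v),\qquad \sum_j\Big(\frac{j}{g(j)}\Big)^{1/\kappa}<\infty\ \ (r=v),\qquad \sum_j g(j)^{-1/\kappa}<\infty\ \ (r>v).
\]
The rate $\max(r,v)$ is strictly better than that of priority in all three cases of \cite{SLD}. It is achieved by a switching curve that multiplies no high-priority probability by more than $1+\varepsilon$. Theorem \ref{many} treats any number of classes and any decay rates, and determines the achievable powers up to an arbitrarily small loss in the exponent. The condition on the decay rates themselves is a discrete-time counterpart of the formula in \cite{DLW}; our contribution is the determination of the prefactors.

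Section 2 sets up the model. Section 3 studies the kernels and the marginal generating functions. Section 4 proves the Key Lemma behind the lower bounds on prefactors. The theorems for two classes and for several classes are in Sections 5 and 6.

\section{Model and fundamental form}

There are $K$ classes and one server. At the start of each slot a class-$k$ customer arrives with probability $p_k\in(0,1)$, independently of everything else. The scheduler then chooses $U\in\{0,1,\dots,K\}$, where $U=0$ means idling. The choice $U=k\ge1$ requires a class-$k$ customer to be present, and that customer leaves at the end of the slot with probability $\mu_k\in(0,1)$. Write $\bar x=1-x$ and
\[
\rho_k=\frac{p_k}{\mu_k},\qquad w_k=\frac{p_k\bar\mu_k}{\bar p_k\mu_k}.
\]
We assume throughout that $\rho=\sum_k\rho_k<1$. For $K=2$ with priority to class 1, this is the early arrival system of \cite{SLD}. We do not need the assumptions $p_1+p_2+\mu_1+\mu_2=1$ and $\mu_2\le\mu_1$ made there.

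Let $Q\in\mathbb Z_+^K$ be the vector of queue lengths when the choice is made. One slot later it is
\[
Q'=Q-D\ee_U+A.
\]
Here $\ee_k$ is the $k$th unit vector, $\ee_0=0$, $D$ is Bernoulli$(\mu_U)$ given $(Q,U)$ when $U\ne0$, and $A$ is an independent vector of arrivals. A prime on a random variable denotes its value at $Q'$.

\begin{defn}
A \emph{regime} is a law of $(Q,U)$, with $Q_U\ge1$ whenever $U\neq0$, under which $Q'$ and $Q$ have the same distribution. Its marginal distributions at slot boundaries are
\[
\pi^{(k)}_i=\P\big(Q_k-D1_{\{U=k\}}=i\big).
\]
\end{defn}

Every non-anticipating policy in steady state gives a regime. More generally, if such a policy keeps the queue lengths tight, every limit point of the time-averaged laws of $(Q,U)$ is a regime. A \emph{simple policy} is a function $U=U(Q)$ that idles only at $Q=0$. It has a unique regime by Foster's criterion, because $\sum_kQ_k/\mu_k$ has drift $\rho-1$ away from $0$.

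Positive constants $C,c$ may change from line to line. Regularly varying sequences are taken to be strictly positive, and we use their standard properties \cite{BGT}. Since $\P(Q_k=i)=\bar p_k\pi_i^{(k)}+p_k\pi_{i-1}^{(k)}$, a bound $O(f(i)e^{-\theta i})$ with $f$ regularly varying holds for $\pi^{(k)}_i$ if and only if it holds for $\P(Q_k=i)$.

Define
\[
\Lambda_k(x)=\log(\bar p_k+p_ke^{x}),\qquad \sigma_k(x)=-\log(\bar\mu_k+\mu_ke^{-x}).
\]
For $\gamma\in\R^K$ put $\Lambda(\gamma)=\sum_k\Lambda_k(\gamma_k)$, $\phi_0(\gamma)=e^{\Lambda(\gamma)}$ and $\phi_k(\gamma)=e^{\Lambda(\gamma)-\sigma_k(\gamma_k)}$. Each $\log\phi_u$ is strictly convex. In place of the usual fundamental form we use its conditional version,
\begin{equation}\label{ff}
\E\big[e^{\gamma\cdot Q'}\mid Q,U\big]=\phi_U(\gamma)\,e^{\gamma\cdot Q}.
\end{equation}
For $K=2$ and $(x,y)=(e^{\gamma_1},e^{\gamma_2})$, the key kernel of \cite{SLD} is $x(\phi_1-1)$.

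\section{Kernel equations and marginal generating functions}

The function $\sigma_k$ is increasing and concave, and maps $[0,\infty)$ onto $[0,-\log\bar\mu_k)$. Its inverse $\omega_k$ is increasing and convex, with $\omega_k'(0)=1/\mu_k$. For a nonempty set $S$ of classes, let
\[
G_S(z)=\sum_{k\in S}\Lambda_k(\omega_k(z))-z .
\]
This function is strictly convex, vanishes at $0$ with slope $\sum_{k\in S}\rho_k-1<0$, and tends to infinity at the right end of its domain. So it has exactly one positive zero $z_S$. Define
\[
\gamma^S_k=\omega_k(z_S)\ \ (k\in S),\qquad \gamma^S_k=0\ \ (k\notin S),\qquad N_S=\gamma^S\cdot Q .
\]

\begin{lem}\label{roots}
\begin{description}
\item[(i)] $\phi_u(\gamma^S)=1$ for $u\in S$, and $\phi_u(\gamma^S)=e^{z_S}>1$ for $u\notin S$, including $u=0$.
\item[(ii)] If $S\subsetneq T$, then $z_T<z_S$, and $\phi_u\big((\gamma^S+\gamma^T)/2\big)<1$ for $u\in S$.
\item[(iii)] $\gamma^{\{k\}}_k=\log(1/w_k)$.
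\end{description}
\end{lem}
\begin{proof}
Part (i) follows from $\Lambda(\gamma^S)=z_S$. In (ii), $G_S(z_T)<G_T(z_T)=0$ gives the first claim. The second follows from (i) and strict convexity. Part (iii) follows from
\begin{equation}\label{factor}
x-(\bar p_k+p_kx)(\bar\mu_kx+\mu_k)=\bar p_k\mu_k(x-1)(1-w_kx).
\end{equation}
\end{proof}

The next lemma is a form of the decomposition of Fuhrmann and Cooper \cite{FC}.

\begin{lem}\label{dec}
In every regime,
\begin{equation}\label{deceq}
w_k^{-i}\pi^{(k)}_i=\frac1{\bar p_k}\sum_{m=0}^i w_k^{-m}\,\P(Q_k=m,\ U\ne k).
\end{equation}
Moreover, $\P(U\neq k)=\bar p_k(1-w_k)=1-\rho_k$ and $\P(U=0)=1-\rho$.
\end{lem}
\begin{proof}
For $0<x<1$ let $\Pi(x)=\sum_i\pi_i^{(k)}x^i$ and $\Pi^\circ(x)=\E[x^{Q_k};U\ne k]$. Stationarity gives $\E x^{Q_k}=(\bar p_k+p_kx)\Pi(x)$. Therefore
\[
\Pi=\Pi^\circ+(\bar\mu_k+\mu_k/x)\big((\bar p_k+p_kx)\Pi-\Pi^\circ\big).
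\]
By \eqref{factor}, $\Pi(x)=\Pi^\circ(x)/\big(\bar p_k(1-w_kx)\big)$. Comparing coefficients gives \eqref{deceq}, and letting $x\to1$ gives the rest.
\end{proof}

In particular, a class with preemptive priority has $\pi^{(k)}_i=(1-w_k)w_k^i$.

Now fix a vector of decay exponents $\theta\in(0,\infty)^K$. Put
\[
\xi_k=\theta_kQ_k,\qquad s^S_k=\gamma_k^S/\theta_k,\qquad c_S=\sum_{k\in S}s^S_k ,
\]
so that $N_S=s^S\cdot\xi$. Call $S$ \emph{tight} if $c_S=1$. In that case $s^S$ belongs to the simplex $\Delta$ of probability vectors in $\R^K$. For $t\in\Delta$ write $\theta t=(\theta_kt_k)_k$ and
\[
\psi(t)=\min_{1\le k\le K}\log\phi_k(\theta t)=\Lambda(\theta t)-\max_k\sigma_k(\theta_kt_k).
\]

\begin{lem}\label{geom}
Suppose that $c_S\ge1$ for all nonempty $S$. Then $\psi\le0$ on $\Delta$, and $\psi(t)=0$ only if $t=s^T$ for a tight set $T$.
\end{lem}
\begin{proof}
Let $t$ maximize $\psi$. Put $\gamma=\theta t$, $z=\max_k\sigma_k(\gamma_k)>0$ and $S=\{k:\sigma_k(\gamma_k)=z\}$.

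Suppose that $\gamma_l>0$ for some $l\notin S$. For $k\in S$, moving a little mass from $t_k$ to $t_l$ does not increase the maximum in the definition of $\psi$, so it cannot increase $\Lambda$. Hence $\theta_k\Lambda_k'(\gamma_k)\ge\theta_l\Lambda_l'(\gamma_l)$. For $\zeta$ near $z$, replace $\gamma_k$ by $\omega_k(\zeta)$ for all $k\in S$, and adjust $\gamma_l=\gamma_l(\zeta)$ to keep $\sum_k\gamma_k/\theta_k=1$. Along this curve $\psi=\Lambda-\zeta$, and its second derivative at $z$ is
\[
\sum_{k\in S}\Lambda_k''\,(\omega_k')^2+\Lambda_l''\,(\gamma_l')^2+\sum_{k\in S}\Big(\Lambda_k'-\frac{\theta_l}{\theta_k}\Lambda_l'\Big)\omega_k''>0 .
\]
This contradicts maximality.

Thus $\gamma$ vanishes outside $S$, and $\psi(t)=G_S(z)$. From $\sum_{k\in S}\omega_k(z)/\theta_k=1\le c_S$ we get $z\le z_S$. So $\psi(t)\le0$. Equality forces $z=z_S$, and then $S$ is tight and $t=s^S$.
\end{proof}

\section{Analysis of exponential moments}

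Let $J$ be a constant that bounds $|N_S'-N_S|$ for all $S$, and also the Euclidean norm $|\xi'-\xi|$. For a given regime define
\[
F_S(m)=\E\big[e^{N_S};\ U\notin S,\ N_S\le m\big].
\]
This is nondecreasing in $m$. By Lemma \ref{dec},
\begin{equation}\label{Ffacts}
F_S(m)\ge\frac{1-\rho}{2}\ \text{ for large }m,\qquad F_{\{k\}}\big(i\log(1/w_k)\big)=\bar p_k\,w_k^{-i}\pi^{(k)}_i .
\end{equation}

\begin{lem}\label{flux}
In every regime, $F_S(n)\le C\,\E[e^{N_S};\ n-J<N_S\le n]$ for all $n\ge0$.
\end{lem}
\begin{proof}
Write $N=N_S$. The function $e^N1_{\{N\le n\}}$ is bounded, so
\[
\E[e^N;N\le n]=\E[e^{N'};N'\le n]\ge\E[e^{N'};N\le n]-\E[e^{N'};N\le n<N'].
\]
By \eqref{ff} and Lemma \ref{roots}(i), the first term on the right equals $\E[e^N;N\le n]+(e^{z_S}-1)F_S(n)$. The subtracted term is at most $e^J\E[e^N;n-J<N\le n]$.
\end{proof}

We next bound $F_T$ in terms of smaller sets $S$ by H\"older's inequality. The main point is that stationarity lets us restrict the factor belonging to $S$ to the event $\{U\notin S\}$. This restriction is what forces the growing prefactors.

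\begin{lem}[Key Lemma]\label{key}
Consider a regime with $\pi_i^{(k)}=O(f_k(i)e^{-\theta_ki})$ for all $k$, where the $f_k$ are regularly varying. Let $T$ be tight, and suppose that
\begin{equation}\label{comb}
s^T=\sum_{k\in T}\lambda_k\ee_k+\sum_S\lambda_Ss^S ,
\end{equation}
where $S$ runs over the tight proper subsets of $T$ and all coefficients are nonnegative. Then there are sequences $B_S(m)\ge0$ with the following properties.
\begin{description}
\item[(i)] For all large integers $m$,
\[
mF_T(m)\le C\prod_{k\in T}\big(mf_k(m)\big)^{\lambda_k}\prod_SB_S(m)^{\lambda_S}.
\]
\item[(ii)] If $F_S(m)=O(f(m))$ with $f$ regularly varying, then $B_S(m)=O(f(m))$.
\item[(iii)] If $F_S$ is bounded, then $\sum_{l\ge0}B_S(2^l)<\infty$.
\end{description}
\end{lem}
\begin{proof}
By Lemma \ref{roots}(ii), we can fix $\delta\in(0,1)$ such that $e^{\delta J}\phi_u\big((\gamma^S+\gamma^T)/2\big)<1$ whenever $u\in S\subsetneq T$. Define
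\[
\chi_m=e^{-\delta\,\mathrm{dist}(N_T,[m,2m])},\qquad M(t)=\E[\chi_me^{t\cdot\xi}],\qquad B_S(m)=\E[\chi_me^{N_S};U\notin S].
\]

(i) We first show that
\begin{equation}\label{vertex}
M(\ee_k)=O(mf_k(m)),\qquad k\in T.
\end{equation}
Since $N_T\le\max_l\xi_l$, we have $\E\chi_m\le e^{-\delta m/2}+\P(N_T\ge m/2)=O(e^{-\delta m/2})$. So the range $\xi_k\le\delta m/4$ contributes $O(e^{-\delta m/4})$. On the range $\xi_k>4m/s_k^T$ we have $\chi_m\le e^{-\delta s^T_k\xi_k/2}$, and the contribution is again exponentially small. The remaining range contains $O(m)$ values of $Q_k$, each contributing $O(f_k(m))$. This proves \eqref{vertex}. In particular, $M(t)<\infty$ for every $t\in\Delta$ supported on $T$.

For tight $S\subsetneq T$ put $t^S=(s^T+s^S)/2$. Stationarity, \eqref{ff} and $\chi_m'\le e^{\delta J}\chi_m$ give
\[
M(t^S)\le\E\big[e^{\delta J}\phi_U(\theta t^S)\,\chi_me^{t^S\cdot\xi}\big].
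\]
By the choice of $\delta$, the part with $U\in S$ can be absorbed into the left side. The Cauchy--Schwarz inequality then gives
\[
M(t^S)\le C\,\E\big[\chi_me^{t^S\cdot\xi};U\notin S\big]\le C\,M(s^T)^{1/2}B_S(m)^{1/2}.
\]
For $t^k=(s^T+\ee_k)/2$ it gives directly $M(t^k)\le M(s^T)^{1/2}M(\ee_k)^{1/2}$.

All vectors in \eqref{comb} lie in $\Delta$, so the coefficients sum to one. Hence $s^T=\sum_k\lambda_kt^k+\sum_S\lambda_St^S$, and H\"older's inequality yields
\[
M(s^T)\le\prod_kM(t^k)^{\lambda_k}\prod_SM(t^S)^{\lambda_S}\le C\,M(s^T)^{1/2}\prod_kM(\ee_k)^{\lambda_k/2}\prod_SB_S(m)^{\lambda_S/2}.
\]
Divide by $M(s^T)^{1/2}$, square, and use \eqref{vertex}. This bounds $M(s^T)$ by the right side of (i). On the other hand, summing Lemma \ref{flux} over the points $n=m+J,m+2J,\dots$ of $[m,2m]$ gives $M(s^T)\ge c\,mF_T(m)$.

(ii) Fix $c>0$ with $N_T\ge cN_S$, and put $n_0=\lceil4m/c\rceil$. If $N_S\ge n_0$, then $\chi_m\le e^{-\delta cN_S/2}$. Therefore
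\[
B_S(m)\le F_S(n_0)+\sum_{n\ge n_0}e^{-\delta cn/2}F_S(n+1)=O(f(m)).
\]

(iii) The intervals $[2^l,2^{l+1}]$ have disjoint interiors and length at least one. So $\sum_l\chi_{2^l}\le C$ pointwise, and $\sum_lB_S(2^l)\le C\sup_mF_S(m)$.
\end{proof}

For the two-class construction we also need a version of Kingman's bound \cite{Ki}.

\begin{lem}\label{king}
Let $N=N_S$ with $S=\{1,\dots,K\}$. There is a constant $C$, not depending on the policy, such that $\P(N\ge n)\le Ce^{-n}$ for all real $n$ under every simple policy.
\end{lem}
\begin{proof}
We may take $n>0$. Let $Y=\min(e^N,e^n)$ and $d=\frac12\min_k\gamma_k^S$. By Lemma \ref{roots}(i) and Jensen's inequality, the drift of $Y$ is at most $0$ when $Q\ne0$, and at most $e^{z_S}$ when $Q=0$. Suppose that $n\le N<n+d$. With probability at least $\min_k\mu_k\prod_l\bar p_l$ there is a departure and no arrival, and then $N'<n-d$. So the drift is at most $-ce^n$ on this event. The mean drift is zero, which gives $\P(n\le N<n+d)\le Ce^{-n}$. Now sum over $n,n+d,n+2d,\dots$.
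\end{proof}

\section{Optimal tails for the low-priority queue}

In this section $K=2$, and class 1 is the high-priority class. Write $w=w_1$, $v=w_2$ and $(\gamma_1,\gamma_2)=\gamma^{\{1,2\}}$. By Lemma \ref{roots}, $\gamma_1<\log(1/w)$ and $\gamma_2<\log(1/v)$. Define
\begin{equation}\label{kappa}
\kappa=\frac{\gamma_1}{\log(1/w)-\gamma_1}>0,\qquad r=e^{-(1+\kappa)\gamma_2}.
\end{equation}

\begin{thm}\label{two}
Let $K=2$ and $\rho<1$, and let $g$ be regularly varying. There is a regime with
\begin{equation}\label{target}
\pi^{(1)}_i=O(w^i),\qquad \pi^{(2)}_j=O\big(g(j)\max(r,v)^j\big)
\end{equation}
if and only if the applicable condition below holds.
\begin{description}
\item[(i)] (No conflict between the classes) When $r<v$: $\ \liminf_{j}g(j)>0$.
\item[(ii)] (Critical prefactor $j^{1+\kappa}$) When $r=v$: $\ \sum_j\big(j/g(j)\big)^{1/\kappa}<\infty$.
\item[(iii)] (Critical prefactor $j^{\kappa}$) When $r>v$: $\ \sum_jg(j)^{-1/\kappa}<\infty$.
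\end{description}
If it holds, then for every $\varepsilon>0$ there is a simple policy that satisfies \eqref{target} and
\begin{equation}\label{eps}
\pi_i^{(1)}\le(1+\varepsilon)(1-w)w^i\qquad\text{for all }i\ge0 .
\end{equation}
\end{thm}

\begin{proof}
\emph{Necessity.} By \eqref{deceq}, $v^{-j}\pi^{(2)}_j$ is nondecreasing and eventually positive. This settles (i).

For $r\ge v$, take $\theta=(\log(1/w),\log(1/r))$. Then $\{1\}$ and $T=\{1,2\}$ are tight, and
\[
s^{\{1\}}=\ee_1,\qquad s^T=\Big(\frac{\kappa}{1+\kappa},\frac1{1+\kappa}\Big).
\]
By \eqref{Ffacts} and \eqref{target}, $F_{\{1\}}$ is bounded and $F_T$ is eventually bounded away from zero. We apply the Key Lemma with $f_1=1$, $f_2=g$ and $\lambda_{\{1\}}=\kappa/(1+\kappa)$. Its part (iii) gives
\begin{equation}\label{summable}
\sum_lB_{\{1\}}(2^l)<\infty .
\end{equation}

In case (iii), give the remaining weight $1/(1+\kappa)$ to $\lambda_2$. For large $m$ we get $m^{1+\kappa}\le CB_{\{1\}}(m)^\kappa\,mg(m)$, that is,
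\[
B_{\{1\}}(m)\ge c\,m\,g(m)^{-1/\kappa}.
\]

In case (ii), the set $\{2\}$ is also tight, and we give the remaining weight to $\lambda_{\{2\}}$. By \eqref{Ffacts}, $F_{\{2\}}(m)=O(g(m))$, so $B_{\{2\}}(m)=O(g(m))$. Hence $m^{1+\kappa}\le CB_{\{1\}}(m)^\kappa g(m)$, that is,
\[
B_{\{1\}}(m)\ge c\,m\,\big(m/g(m)\big)^{1/\kappa}.
\]
A regularly varying sequence $h$ is summable if and only if $\sum_l2^lh(2^l)<\infty$. So \eqref{summable} gives the stated condition in both cases.

\emph{Sufficiency.} In cases (i), (ii) and (iii) respectively, let
\[
h(i)=(1+i)^{-2},\qquad h(i)=\big((1+i)/g(i)\big)^{1/\kappa},\qquad h(i)=g(i)^{-1/\kappa}.
\]
Then $h$ is summable and regularly varying. Define the switching curve
\[
\tau(i)=b+\frac{\gamma_1}{\kappa\gamma_2}\,i-\frac{\log h(i)}{\gamma_2},
\]
with $b$ so large that $\tau\ge0$. Serve class 1 if $Q_1\ge1$ and $Q_2\le\tau(Q_1)$. Otherwise serve class 2 if it is present. This is a simple policy. Put $N=\gamma_1Q_1+\gamma_2Q_2$.

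If $Q_1=i\ge1$ and $U\ne1$, then
\[
N>\gamma_1i+\gamma_2\tau(i)=\gamma_2b+i\log(1/w)-\log h(i).
\]
Lemma \ref{king} gives $\P(Q_1=i,U\ne1)\le Ce^{-\gamma_2b}h(i)w^i$, with $C$ independent of $b$. By Lemma \ref{dec},
\[
w^{-i}\pi_i^{(1)}\le1-w+Ce^{-\gamma_2b}\sum_mh(m).
\]
Fix $b$ so large that \eqref{eps} follows.

If $Q_2=j\ge1$ and $U\ne2$, then $Q_1\ge i_j:=\min\{i:\tau(i)\ge j\}$. Since $i_j/j$ has a finite positive limit, $h(i_j)\ge c\,h(j)$. So $\tau(i_j)\ge j$ gives $\gamma_1i_j\ge\kappa\gamma_2j+\kappa\log h(j)-C$. By Lemma \ref{king}, $\P(Q_2=j,U\ne2)\le Cr^jh(j)^{-\kappa}$. Therefore \eqref{deceq} yields
\[
\pi^{(2)}_j\le C\,v^j\sum_{m=0}^j(r/v)^mh(m)^{-\kappa}.
\]
In case (i) the sum is bounded. In case (ii) its terms are $g(m)/(1+m)$. They vary regularly with index at least $\kappa$, because $h$ is summable, so the sum is $O(g(j))$ by Karamata's theorem. In case (iii) the sum is $O((r/v)^jg(j))$, because $g(m+1)/g(m)\to1$. This proves \eqref{target}.
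\end{proof}

\begin{rem}
The choice $g(j)=1/(1+j)$ fails in all three regions, so no decay rate below $\max(r,v)$ is compatible with $\pi_i^{(1)}=O(w^i)$. When $r>v$, every regime with $\pi_i^{(1)}=O(w^i)$ satisfies
\[
\limsup_{j\to\infty}\frac{\pi_j^{(2)}}{(j\log j)^\kappa\,r^j}=\infty ,
\]
whereas $O(j^\kappa(\log j)^{\kappa'}r^j)$ is achievable for every $\kappa'>\kappa$. When $r=v$, both statements hold with an extra factor $j$.
\end{rem}

\begin{rem}
Assume the hypotheses of \cite{SLD}, and use its notation $\eta_1$, $y_0$ and $f$. Eliminating $x$ from $\phi_1=\phi_2=1$ gives $(y-1)f(y)=0$. Hence $e^{-\gamma_2}=\eta_1$ and
\[
r=\eta_1^{1+\kappa}.
\]
Thus the root $1/\eta_1$ matters for the optimal tail even in the third case of \cite{SLD}, where it is a removable singularity.

Under priority, the low-priority tail is either of order $\eta_1^j$, with $\eta_1>\max(r,v)$, or has a prefactor tending to zero, which Theorem \ref{two} excludes at the rate $\max(r,v)$. So the optimal rate is strictly better in every case. Some slack in \eqref{eps} is needed for this. By Lemma \ref{dec}, $w^{-i}\pi^{(1)}_i\to(1-w)\E[w^{-Q_1}\mid U\ne1]$, so $\varepsilon=0$ forces class 1 to be served whenever it is present.
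\end{rem}

\begin{rem}
All three regions occur under those hypotheses. Take $\mu_1=\mu_2=0.4$. For $(p_1,p_2)=(0.15,0.05)$ we have $r\approx0.054<v\approx0.079$, while priority gives the rate $0.365$. For $(p_1,p_2)=(0.1,0.1)$, the number $e^{\gamma_1}=e^{\gamma_2}$ is the positive root of $3y^2+59y-162$. Then $r\approx0.169>v=1/6$ and $\kappa\approx0.994$, while priority gives $0.409$. By continuity, $r=v$ somewhere on the segment between these two points.
\end{rem}

\section{Optimal tails for several classes}

Let $K$ be arbitrary. Call $(\theta,\alpha)\in(0,\infty)^K\times\R^K$ \emph{achievable} if some regime has
\[
\pi_i^{(k)}=O\big(i^{\alpha_k}e^{-\theta_ki}\big),\qquad k=1,\dots,K .
\]
For each tight set $T$ define, by induction on $|T|$,
\begin{equation}\label{LP}
\beta_T=\max\big\{s^T\cdot a:\ a\in\R^T,\ \ a_k\le\alpha_k\text{ for }k\in T,\ \ s^S\cdot a\le\beta_S-1\text{ for tight }S\subsetneq T\big\}.
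\end{equation}
This linear program is feasible and bounded. Adding a constant to all $\alpha_k$ adds the same constant to all $\beta_T$. So the two parts of the next theorem match up to an arbitrarily small change in $\alpha$.

\begin{thm}\label{many}
Let $\rho<1$.
\begin{description}
\item[(i)] (Lower bound) If $(\theta,\alpha)$ is achievable, then $c_S\ge1$ for all nonempty $S$, and $\beta_T\ge0$ for all tight $T$.
\item[(ii)] (Construction) If $c_S\ge1$ for all nonempty $S$, and $\beta_T>0$ for all tight $T$, then $(\theta,\alpha)$ is achieved by a simple policy.
\end{description}
\end{thm}

\begin{proof}
(i) Lemma \ref{flux} and \eqref{Ffacts} give $\P(N_S>n-J)\ge ce^{-n}$ for large $n$. Since $N_S\le c_S\max_k\xi_k$, this probability is at most $e^{-n/c_S+o(n)}$. Hence $c_S\ge1$.

We show by induction on $|T|$ that $F_T(m)=O(m^{\beta_T})$ for tight $T$. Duality in \eqref{LP} gives a representation \eqref{comb} with
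\[
\beta_T=\sum_k\lambda_k\alpha_k+\sum_S\lambda_S(\beta_S-1).
\]
By parts (i) and (ii) of the Key Lemma and the induction hypothesis,
\[
mF_T(m)\le C\,m^{\sum_k\lambda_k(\alpha_k+1)+\sum_S\lambda_S\beta_S}=C\,m^{\beta_T+1}.
\]
This completes the induction. Now \eqref{Ffacts} forces $\beta_T\ge0$.

(ii) We construct the policy together with a Lyapunov function. The smoothing of a piecewise affine function is in the spirit of the subsolutions of \cite{DLW}. The logarithmic offsets and the correction terms $W_T$ below are needed to control the prefactors.

\emph{Step 1: Offsets.} For $t\in\Delta$ let $k(t)$ be the first index that maximizes $\sigma_k(\theta_kt_k)$, so that $\phi_{k(t)}(\theta t)=e^{\psi(t)}$. This maximum is bounded away from zero. So there is $d>0$ with $t_{k(t)}\ge d$ for all $t$. Decrease $d$ so that also $s_k^T\ge d$ whenever $T$ is tight and $k\in T$.

Choose $\varepsilon>0$ with $(2K+1)\varepsilon<\beta_T$ for all tight $T$. For such $T$, define $a^T\in\R^K$ as follows. On $T$, subtract $2|T|\varepsilon$ from each coordinate of a maximizer in \eqref{LP}. Outside $T$, set every coordinate equal to $-L$, where $L$ will be large. Put
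\[
b_T=s^T\cdot a^T=\beta_T-2|T|\varepsilon>\varepsilon .
\]
Let $a^0$ have all coordinates equal to $\min(-1,\alpha_1,\dots,\alpha_K)-2\varepsilon$, and let $\mathcal A$ consist of $a^0$ and the $a^T$. Fix $L$ so large that the following hold for every tight $T$:
\begin{align}
&|a_k|\le L\ \text{ and }\ a_k\le\alpha_k-2\varepsilon&&\text{for all }a\in\mathcal A\text{ and all }k,\label{A1}\\
&s^T\cdot a\le b_T-1-2\varepsilon&&\text{for all }a\in\mathcal A\setminus\{a^T\},\label{A2}\\
&t\cdot a^T<t\cdot a^0&&\text{if }t\in\Delta\text{ and }t_k\ge d\text{ for some }k\notin T.\label{A3}
\end{align}
If there is no tight set, only \eqref{A1} is required. Inequality \eqref{A2} is clear for $a^0$. For $a^{T'}$ with $T'\supsetneq T$ it follows from the constraint for $T$ in the program for $T'$. For $T\not\subseteq T'$ it holds once $L$ is large.

Let $\Gamma(t)=\max_{a\in\mathcal A}t\cdot a$. This function is convex and $L$-Lipschitz for the norm $\|\cdot\|_1$, and $\Gamma(s^T)=b_T$. Put $\eta=\min(d/2,\varepsilon/(8L))$. By Lemma \ref{geom} and compactness, there is $c_0>0$ such that
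\begin{equation}\label{gap}
\psi(t)\le-4c_0\quad\text{if }\|t-s^T\|_1\ge\eta\text{ for all tight }T .
\end{equation}

\emph{Step 2: The policy.} Let $R=J^2/(4c_0)$, $X=2+\max_k\xi_k$ and
\begin{equation}\label{Phi}
\Phi=\max_{t\in\Delta}\big\{t\cdot\xi-\Gamma(t)\log X-R|t|^2\big\}.
\end{equation}
From now on $t=t(Q)$ denotes the unique maximizer. The policy serves class $k(t)$ if it is present, and otherwise the first class that is present.

The optimality conditions in \eqref{Phi} provide a number $\nu$ and a convex combination $\hat a$ of the vectors attaining $\Gamma(t)$, such that
\[
\xi_k-\hat a_k\log X-2Rt_k\le\nu\quad\text{for all }k,\text{ with equality if }t_k>0 .
\]
Then $\Phi=\nu+R|t|^2$, and so
\begin{equation}\label{kkt}
\xi_k\le\Phi+\hat a_k\log X+2R\ \text{ for all }k,\qquad \xi_k\ge\Phi+\hat a_k\log X-R\ \text{ if }t_k>0 .
\end{equation}
In particular,
\begin{equation}\label{close}
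\Phi\ge X-L\log X-C,\qquad \xi_k\ge X-2L\log X-C\ \text{ if }t_k>0 .
\end{equation}
Thus $U=k(t)$ when $X$ is large, which we assume for the rest of this step.

Let $T$ be tight. If $U\notin T$, then $a^T$ does not attain $\Gamma(t)$, by \eqref{A3}. So \eqref{A2} and \eqref{kkt} give
\begin{equation}\label{out}
e^{N_T}\le CX^{b_T-1-2\varepsilon}e^\Phi\qquad\text{if }U\notin T .
\end{equation}
Call a state \emph{$T$-critical} if $\|t-s^T\|_1<\eta$. In such a state $U\in T$, and $t_k>0$ for all $k\in T$, by the choice of $d$ and $\eta$. Also $s^T\cdot\hat a\ge\Gamma(t)-L\eta\ge b_T-\varepsilon/4$. By \eqref{kkt} and \eqref{close},
\begin{equation}\label{crit}
e^{N_T}\ge cX^{b_T-\varepsilon/4}e^\Phi,\qquad X-N_T\le2L\log X+C\qquad\text{in $T$-critical states.}
\end{equation}

\emph{Step 3: The Lyapunov function.} Write $\D f=\E[f(Q')\mid Q]-f(Q)$. Take $0<\delta\le\min(1,c_0/J,\varepsilon/(8L))$; it will be decreased once more below. For an integer $m\ge2$ and $y\ge1$, put
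\[
\chi(y)=\frac1y+e^{-\delta|y-m|},\qquad h_T(y)=y^{\varepsilon-b_T}\chi(y),\qquad H_T(y)=\int_y^\infty h_T(x)\,dx ,
\]
and define
\[
V=\chi(X)e^\Phi,\qquad W_T=H_T(1+N_T)\,e^{N_T}.
\]
All estimates in this step are uniform in $m$. We have $V\ge e^\Phi/X$, and $H_T(y)\le Cy^{\varepsilon-b_T}$ because $b_T>\varepsilon$. The function $\log\chi$ is $\delta$-Lipschitz on $[1/\delta,\infty)$.

By strong concavity, the expression maximized in \eqref{Phi} is at most $\Phi-R|\tilde t-t|^2$ at any $\tilde t\in\Delta$. It follows that $\Phi'\le\Phi+t\cdot(\xi'-\xi)+J^2/(4R)+O(1/X)$. Hence, for large $X$,
\[
\E[V'\mid Q]\le V\exp\big(\psi(t)+3c_0\big).
\]
So $\D V\le CV$ for large $X$. By \eqref{gap}, $\D V\le-(1-e^{-c_0})V$ if, in addition, the state is not $T$-critical for any tight $T$.

Now fix a tight $T$ and let $X$ be large. There are three possibilities for $W_T$.

(a) If $N_T<X/2$, then $\D W_T\le Ce^{X/2}$. By \eqref{close} this is $o(V)$ as $X\to\infty$.

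(b) If $N_T\ge X/2$ and $U\notin T$, then \eqref{out} gives
\[
\D W_T\le CX^{\varepsilon-b_T}e^{N_T}\le CX^{-1-\varepsilon}e^\Phi=o(V).
\]

(c) Suppose that $N_T\ge X/2$ and $U\in T$. Put $y=1+N_T$ and $Z=N_T'-N_T$. Given $Q$, the law of $Z$ is nondegenerate, depends only on $U$, and satisfies $\E e^Z=1$. Since $ze^z>e^z-1$ for $z\ne0$, we have $\E Ze^Z\ge c_1>0$. Furthermore,
\[
H_T(y+Z)-H_T(y)=-h_T(y)\big(Z+O(\delta+1/y)\big),
\]
with an implied constant that does not depend on $\delta$. Fix $\delta$ small enough for all tight $T$. Then, for large $X$,
\[
\D W_T\le-\tfrac12c_1h_T(y)e^{N_T}\le0 .
\]
A $T$-critical state with large $X$ belongs to case (c). There \eqref{crit} gives $\chi(y)\ge cX^{-2L\delta}\chi(X)\ge cX^{-\varepsilon/4}\chi(X)$. Also $y^{\varepsilon-b_T}\ge X^{\varepsilon-b_T}$. Using \eqref{crit} again, we obtain
\[
\D W_T\le-cX^{\varepsilon/2}V\qquad\text{in $T$-critical states.}
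\]

This last term outweighs $\D V\le CV$. On the finite set where $X$ is not large, all our functions and their drifts are bounded uniformly in $m$. Altogether,
\[
\D\Big(V+\sum_{T\text{ tight}}W_T\Big)\le-cV+C\qquad\text{at every state.}
\]
We use the comparison theorem \cite[Theorem 14.3.7]{MT}: if finite nonnegative functions $f,f_1$ on a positive recurrent chain satisfy $\D f\le-f_1+C$, then $\E f_1\le C$ in steady state. It gives $\E V\le C$. Therefore
\begin{equation}\label{local}
\E\big[e^\Phi;\ m\le X<m+1\big]\le C\qquad\text{for all }m\ge2 .
\end{equation}

\emph{Step 4: The tails.} Testing \eqref{Phi} at $\ee_k$ and using \eqref{A1} gives $\Phi\ge\xi_k-(\alpha_k-2\varepsilon)\log X-R$. Let $x=\theta_ki$ be large. On $\{Q_k=i\}$ we have $\lfloor X\rfloor\ge x$. Apply \eqref{local} with this lower bound on $\Phi$ for $m\le x+\log^2x$, and with the bound in \eqref{close} for larger $m$. We get
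\[
\P(Q_k=i)\le C\sum_{x\le m\le x+\log^2x}m^{\alpha_k-2\varepsilon}e^{-x}+C\sum_{m>x+\log^2x}m^Le^{-m}=O\big(x^{\alpha_k}e^{-x}\big).
\]
This proves (ii).
\end{proof}

\begin{rem}
Suppose that all $\mu_k$ are equal and that the tight sets are exactly $\{1,\dots,l\}$, $1\le l\le K$. Then $s_k^T$ is proportional to $1/\theta_k$ on $T$. By induction, $a_k=\alpha_k-(l-k)$ solves \eqref{LP} for $T=\{1,\dots,l\}$. The lower bound becomes
\[
\sum_{k=1}^l\frac{\alpha_k}{\theta_k}\ge\sum_{k=1}^l\frac{l-k}{\theta_k},\qquad l=1,\dots,K .
\]
So each level of nesting costs one further power of the queue length.
\end{rem}

\begin{rem}
Theorem \ref{many} does not decide the case $\min_T\beta_T=0$. Theorem \ref{two} shows that both outcomes occur there. At the optimal rates, $\alpha=(0,0)$ is achievable when $r<v$, while $\alpha=(0,\kappa)$ is not achievable when $r>v$.
\end{rem}

\begin{thebibliography}{99}
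\small
\bibitem{AW} Abate, J., Whitt, W.: Asymptotics for $M/G/1$ low-priority waiting-time tail probabilities. Queueing Syst. 25, 173--233 (1997)
\bibitem{BPT} Bertsimas, D., Paschalidis, I.Ch., Tsitsiklis, J.N.: Asymptotic buffer overflow probabilities in multiclass multiplexers: an optimal control approach. IEEE Trans. Automat. Control 43, 315--335 (1998)
\bibitem{BGT} Bingham, N.H., Goldie, C.M., Teugels, J.L.: Regular Variation. Cambridge University Press (1987)
\bibitem{DLW} Dupuis, P., Leder, K., Wang, H.: Importance sampling for weighted-serve-the-longest-queue. Math. Oper. Res. 34, 642--660 (2009)
\bibitem{FC} Fuhrmann, S.W., Cooper, R.B.: Stochastic decompositions in the $M/G/1$ queue with generalized vacations. Oper. Res. 33, 1117--1129 (1985)
\bibitem{Ki} Kingman, J.F.C.: A martingale inequality in the theory of queues. Proc. Cambridge Philos. Soc. 60, 359--361 (1964)
\bibitem{LZ} Li, H., Zhao, Y.Q.: Exact tail asymptotics in a priority queue---characterizations of the preemptive model. Queueing Syst. 63, 355--381 (2009)
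\bibitem{MT} Meyn, S.P., Tweedie, R.L.: Markov Chains and Stochastic Stability. Springer (1993)
\bibitem{SLD} Song, Y., Liu, Z., Dai, H.: Exact tail asymptotics for a discrete-time preemptive priority queue. arXiv:1401.7722 (2014)
\bibitem{SR} Stolyar, A.L., Ramanan, K.: Largest weighted delay first scheduling: large deviations and optimality. Ann. Appl. Probab. 11, 1--48 (2001)
\bibitem{VL} Venkataramanan, V.J., Lin, X.: On wireless scheduling algorithms for minimizing the queue-overflow probability. IEEE/ACM Trans. Netw. 18, 788--801 (2010)
\bibitem{XA} Xue, J., Alfa, A.S.: Tail probability of low-priority queue length in a discrete-time priority $BMAP/PH/1$ queue. Stoch. Models 21, 799--820 (2005)
\bibitem{YS} Yu, G., Scully, Z.: Strongly tail-optimal scheduling in the light-tailed $M/G/1$. Proc. ACM Meas. Anal. Comput. Syst. 8(2), Article 27 (2024)
\end{thebibliography}

\end{document}
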